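# The cost of weak moment conditions for linear estimators in errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo and Liu proved the strong consistency of kernel and wavelet estimators for errors-in-variables regression when the response has a finite fourth moment. We first show that suitable averages of their estimators need only a finite mean. We then prove a lower bound for all estimators that are linear in the responses. Suppose that the noise coordinates are independent sums of uniform and exponential variables, with $\alpha$ summands in all. Suppose also that the design density is smooth and positive near the point of estimation, and compactly supported if a uniform summand occurs. Among linear estimators that are consistent for all integrable regression errors, the best pointwise rate on a $\beta$-Hölder ball is then exactly $(\log n)^{-\beta/\alpha}$. A linear estimator can combine the classical polynomial rate with consistency under $q$ moments if and only if $q\ge 1+\alpha/(\alpha+2\beta)$.

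**Keywords** Errors-in-variables · Linear estimator · Lower bound · Moment condition · Strong consistency

## 1 Introduction

We observe independent copies $(W_l,Y_l)$, $l=1,\dots,n$, of a pair $(W,Y)\in\mathbb R^d\times\mathbb R$ given by

$$Y=m(X)+\varepsilon,\qquad W=X+\delta. \tag{1}$$

Here $X$, the noise $\delta$ and the regression error $\varepsilon$ are independent, and $E\varepsilon=0$. The density $f_\delta$ of $\delta$ is known, while the design density $f_X$ is not. We write $p=mf_X$ and estimate $m$ at a fixed point $x$. An estimator is called *linear* if

$$\hat m_n(x)=\sum_{l=1}^n w_{n,l}Y_l, \tag{2}$$

where the weights are arbitrary real measurable functions of $W_1,\dots,W_n$.

The kernel estimator of Fan and Truong (1993) and the local polynomial estimator of Delaigle et al. (2009) are linear. Meister (2009) proves strong consistency of the former under a moment of order greater than two. Guo and Liu (2017) assume $EY^4<\infty$ and obtain strong consistency at Lebesgue points for linear kernel and wavelet estimators, also for some noises whose Fourier transform has zeros. The adaptive results of Comte and Taupin (2007) and Chichignoud et al. (2017) likewise concern errors with at least a finite variance.

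When $\delta=0$, the condition $E|Y|<\infty$ is enough for linear estimators (Stone 1977; Walk 2001). It also costs nothing, since the Nadaraya–Watson estimator is then consistent in probability at almost every point whenever its bandwidth satisfies $h_n\to0$ and $nh_n^d\to\infty$ (Devroye 1981).

Measurement error changes this picture. Consider the noises and designs described in the abstract, which include Laplace, uniform and triangular noises. Require a linear estimator to be consistent for all errors with a finite $q$th moment, and measure its accuracy on a $\beta$-Hölder ball under errors of finite variance. We prove that the best possible rate is

$$\begin{cases}(\log n)^{-\beta/\alpha},& q=1,\\ n^{-\beta/(q'\alpha+d)},&1<q\le q^*,\end{cases}\qquad\text{where } q'=\frac q{q-1},\quad q^*=1+\frac{\alpha}{\alpha+2\beta}.$$

At $q=q^*$ this is the classical rate $n^{-\beta/(2\beta+2\alpha+d)}$. The lower bound holds even if $f_X$ is known and accuracy is measured with $\varepsilon=0$. The endpoint $q=1$ requires a new estimator, because the usual equally weighted ones can be unbounded in probability. To our knowledge, neither the lower bound nor the consistency of a linear estimator at this endpoint was known. Nonlinear estimators are not subject to the lower bound (see Sect. 5).

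The closest probabilistic results are the conditions for convergence of sums with deterministic weights, due to Jamison et al. (1965), Ulbricht (1981) and Chen et al. (1996). From the first of these we take the idea that what matters is the number of weights of each size.

Section 2 proves strong consistency under weak moment conditions. Section 3 gives a lower bound for an arbitrary noise, and Sect. 4 derives the sharp rates. Section 5 contains some final comments.

We write $a\lesssim b$ or $b\gtrsim a$ if $a\le Cb$ for a constant $C$ (for sequences, at all large indices), and $a\sim b$ if both $a\lesssim b$ and $b\lesssim a$. The Fourier transform is $f^{ft}(t)=\int f(u)e^{it\cdot u}\,du$. The set $\Sigma(\beta)$ is the unit ball of the Hölder space $C^\beta(\mathbb R^d)$, $\beta>0$, whose norm includes the supremum norm. A ratio with zero denominator is set to zero.

## 2 Strong consistency under weak moment conditions

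Throughout, $\Omega$ is either $\mathbb R^d$ or a known cube with $x$ in its interior, and $f_X$ vanishes outside $\Omega$. We call $x$ *regular* if it is a Lebesgue point of both $f_X$ and $p$, and $f_X(x)>0$.

Put $\Phi_h(u)=h^{-d}(1+|u-x|/h)^{-d-1}$. A family of bounded real Borel functions $L_h$, indexed by bandwidths $h\to0$, is *admissible* if $K_h(u):=EL_h(u+\delta)$ satisfies

$$|K_h|\lesssim\Phi_h\ \text{ on }\Omega,\qquad \lim_{h\to0}\int_\Omega K_h(u)\,du=1. \tag{3}$$

We measure the height and the support of $L_h$ by

$$B(h)=\sup_v|L_h(v)|,\qquad S(h)=\sup_uP\big(L_h(u+\delta)\ne0\big).$$

Since $|K_h|\le B(h)$, condition (3) forces $B(h)\to\infty$. The usual, equally weighted, estimator is

$$\hat m_n(x)=\frac{p_n(x)}{f_{X,n}(x)},\qquad p_n(x)=\frac1n\sum_{l=1}^nY_lL_{h_n}(W_l),\qquad f_{X,n}(x)=\frac1n\sum_{l=1}^nL_{h_n}(W_l). \tag{4}$$

**Example 1** Let $f_\delta^{ft}$ have no zeros. Take a real continuous $K$ with $\int K=1$, $|K(y)|\lesssim(1+|y|)^{-d-1}$ and compactly supported $K^{ft}$. Then

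$$L_h(v)=(2\pi)^{-d}\int e^{it\cdot(v-x)}K^{ft}(ht)/f_\delta^{ft}(t)\,dt \tag{5}$$

is admissible, with $K_h(u)=h^{-d}K((x-u)/h)$. The wavelet estimators of Guo and Liu also have the form (4). For them, $h=2^{-j}$ and $K_h(u)=\sum_k\varphi_{j,k}(x)\varphi_{j,k}(u)$ on $\Omega$, where $\varphi$ is a Meyer or Daubechies scaling function, so (3) holds again. Their tuning is designed to give $B(h_n)\lesssim n^{1/6}$.

The result we wish to improve is the following.

**Theorem 1** (Guo and Liu 2017, Theorems 2, 4 and 5) *Let $EY^4<\infty$ and let $x$ be regular. If $f_\delta^{ft}$ has no zeros, their kernel and Meyer wavelet estimators converge almost surely to $m(x)$. So does their Daubechies wavelet estimator if $\Omega$ is a cube, $f_X,p\in L^2$, and*

$$|f_\delta^{ft}(t)|\ge\prod_{s=1}^d|\sin(\pi t_s/\lambda_s)|^{v_s}(1+|t_s|)^{-\alpha_s}$$

*for some $\lambda_s>0$, $\alpha_s\ge0$ and integers $v_s\ge0$.*

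To reach a finite mean, we give the same total weight to subsamples of very different sizes. Let $I_i=\{2^i+1,\dots,2^{i+1}\}$. For $n\ge8$, let $k=k(n)$ be the largest integer with $2^{2^{k+1}+1}\le n$, so that $2^k\sim\log n$. Given bandwidths $\eta_k$, define

$$\bar m_n(x)=\frac{\bar p_n(x)}{\bar f_{X,n}(x)},\qquad \bar p_n(x)=\frac1{2^k}\sum_{i\in I_k}\ \frac1{2^i}\sum_{l\in I_i}Y_lL_{\eta_k}(W_l), \tag{6}$$

where $\bar f_{X,n}(x)$ is the same sum with each $Y_l$ replaced by 1. This estimator is linear. The weighting is a dyadic form of the classical logarithmic means.

We need two lemmas.

**Lemma 1** *Let $E|Y|<\infty$, let $x$ be regular and let $\{L_h\}$ be admissible. Then $E[Y\mathbf 1\{|Y|\le M\}L_h(W)]\to p(x)$ as $h\to0$ and $M\to\infty$ jointly.*

*Proof* As $\delta$ is independent of $(X,Y)$, we may replace $L_h(W)$ by $K_h(X)$. If $x$ is a Lebesgue point of $g\in L^1$, then $\int\Phi_h|g-g(x)|\to0$ (Stein and Shakarchi 2005, Chap. 3, proof of Theorem 2.1). Applied to $p$, $f_X$ and $p-m(x)f_X$, this gives

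$$E[YK_h(X)]\to p(x),\qquad E|K_h(X)|=O(1),\qquad E\big[|m(X)-m(x)|\,|K_h(X)|\big]\to0.$$

With $\varepsilon'=m(x)+\varepsilon$, we have

$$|Y|\mathbf 1\{|Y|>M\}\le2|m(X)-m(x)|+2|\varepsilon'|\mathbf 1\{|\varepsilon'|>M/2\}.$$

Since $\varepsilon'$ is integrable and independent of $X$, it follows that $E[|Y|\mathbf 1\{|Y|>M\}|K_h(X)|]\to0$. □

**Lemma 2** *Let $1\le q<2$ and $E|Y|^q<\infty$. Let $M_i>0$ be such that the number of $i$ with $M_i\in[y,2y]$ is bounded in $y>0$. Suppose that finite sets $J_i\subset\mathbb N$ and Borel functions $a_i$ satisfy*

$$|a_i|\lesssim M_i^{-1},\qquad \#J_i\cdot\sup_uP\big(a_i(u+\delta)\neq0\big)\lesssim M_i^q. \tag{7}$$

*Put $Z_{i,l}=a_i(W_l)Y_l\mathbf 1\{|Y_l|\le M_i\}$. Then $\sum_i\sum_{l\in J_i}EZ_{i,l}^2<\infty$. Almost surely, $Z_{i,l}=a_i(W_l)Y_l$ for all large $i$ and all $l\in J_i$.*

*Proof* Conditioning on $(X_l,Y_l)$ and using (7), we obtain

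$$\sum_{l\in J_i}EZ_{i,l}^2\lesssim M_i^{q-2}E\big[Y^2\mathbf 1\{|Y|\le M_i\}\big],\qquad \sum_{l\in J_i}P\big(Z_{i,l}\ne a_i(W_l)Y_l\big)\lesssim M_i^qP(|Y|>M_i).$$

Comparison with geometric series gives $\sum_{M_i\ge y}M_i^{q-2}\lesssim y^{q-2}$ and $\sum_{M_i<y}M_i^q\lesssim y^q$. Hence the sum over $i$ of either right-hand side is at most a multiple of $E|Y|^q$. The Borel–Cantelli lemma completes the proof. □

**Theorem 2** *Let $x$ be regular and let $\{L_h\}$ be admissible.*

*(i) Let $1<q<2$ and $E|Y|^q<\infty$. Suppose that $h_n\to0$ is constant for $n$ in each $I_i$, and that for some $\theta\in[0,1)$,*

$$S(h_n)\lesssim n^{-\theta},\qquad B(h_n)\lesssim n^{1-(1-\theta)/q}. \tag{8}$$

*Then the estimator (4) converges almost surely to $m(x)$.*

*(ii) Let $E|Y|<\infty$. Suppose that $\eta_k\to0$ and*

$$B(\eta_k)S(\eta_k)\lesssim2^k,\qquad\log B(\eta_k)=o(2^k). \tag{9}$$

*Then the estimator (6) converges almost surely to $m(x)$.*

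*Proof* It is enough to show that the numerators converge to $p(x)$. The denominators correspond to the case $m=1$, $\varepsilon=0$.

(i) Take $J_i=\{1,\dots,2^{i+1}\}$, $M_i=2^{i(1-\theta)/q}$ and $a_i=2^{-i}L_{h_n}$ with $n\in I_i$. Then (8) gives (7). By Lemma 2, Kolmogorov's inequality and the Borel–Cantelli lemma,

$$\max_{n\in I_i}\Big|\sum_{l\le n}(Z_{i,l}-EZ_{i,l})\Big|\to0\quad\text{a.s.}$$

Almost surely, $p_n(x)=(2^i/n)\sum_{l\le n}Z_{i,l}$ for all large $i$ and $n\in I_i$. The right-hand side has mean $2^iEZ_{i,1}$, which tends to $p(x)$ by Lemma 1.

(ii) For $i\in I_k$, take

$$J_i=I_i,\qquad a_i=2^{-i-k}L_{\eta_k},\qquad M_i=2^{i+k}/B(\eta_k).$$

Then $|a_i|\le M_i^{-1}$ and $2^iS(\eta_k)\lesssim M_i$, so (7) holds with $q=1$. For large $k$, the numbers $\log_2M_i$, $i\in I_k$, are one unit apart and lie in $[2^{k-1},2^{k+2}]$. Thus $M_i\to\infty$ and Lemma 2 applies.

Almost surely, $\bar p_n(x)=\sum_{i\in I_k}\sum_{l\in I_i}Z_{i,l}$ for all large $n$. The terms are independent because the $I_i$ are disjoint, so the variances of these double sums are summable over $k$. Their means are

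$$2^{-k}\sum_{i\in I_k}E\big[Y\mathbf 1\{|Y|\le M_i\}L_{\eta_k}(W)\big],$$

which tend to $p(x)$ by Lemma 1. The conclusion follows from Chebyshev's inequality and the Borel–Cantelli lemma. □

**Remark 1** We can always take $\theta=0$ in (8). Hence, for bandwidths constant on each $I_i$, the tuning $B(h_n)\lesssim n^{1/6}$ needs only $6/5$ moments instead of four. Condition (9) holds whenever $\eta_k\to0$ so slowly that $B(\eta_k)\lesssim2^k$. Every setting of Theorem 1 therefore admits a linear estimator that is strongly consistent under a finite mean.

## 3 A lower bound for linear estimators

Condition (9) lets the total size of the weights grow like $\log n$. We now show that no linear estimator can go further. In this section $f_X$ and $f_\delta$ are arbitrary and fixed. The weights in (2) may depend on both, but not on $m$ or on the law of $\varepsilon$.

We call (2) *$q$-consistent* if

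$$V_n:=\sum_{l=1}^nw_{n,l}\varepsilon_l\to0\quad\text{in probability}$$

for every symmetric error law with $E|\varepsilon|^q<\infty$. This asks only for weak consistency at $m=0$.

To measure accuracy, we fix any centred error law with finite variance, the case $\varepsilon=0$ included. The estimator *has rate* $r_n>0$ if

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{m\in\Sigma(\beta)}P\big(|\hat m_n(x)-m(x)|>Cr_n\big)=0.$$

Because the weights are random, an unfavourable error law has to act on all their possible sizes at once. Infinitely divisible laws are well suited to this.

**Lemma 3** *Let $1\le q<2$, and suppose that $V_n=O_P(1)$ for every symmetric error law with $E|\varepsilon|^q<\infty$. Put*

$$\Psi_n(\nu)=\sum_{l=1}^n\int\min(1,w_{n,l}^2y^2)\,\nu(dy).$$

*Then $\Psi_n(\nu_n)=O_P(1)$ for every sequence of symmetric measures $\nu_n$ on $\mathbb R\setminus\{0\}$ with $\int|y|^q\nu_n(dy)\le1$.*

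*Proof* First let $\nu_n=\nu$ for all $n$, and put $\psi(t)=\int(1-\cos ty)\,\nu(dy)$. Since $\nu$ is a Lévy measure, $e^{-\psi}$ is the characteristic function of a symmetric variable $\varepsilon$. The identity $|y|^q=c_q\int_0^\infty(1-\cos ty)t^{-1-q}dt$ gives

$$E|\varepsilon|^q=c_q\int_0^\infty\frac{1-e^{-\psi(t)}}{t^{1+q}}\,dt\le c_q\int_0^\infty\frac{\psi(t)}{t^{1+q}}\,dt=\int|y|^q\nu(dy)\le1.$$

Use this error law, write $\mathbf W=(W_1,\dots,W_n)$, and let $R\ge1$. On the event $P(|V_n|>R\mid\mathbf W)\le1/8$, we have for $0\le s\le1/R$

$$\exp\Big(-\sum_l\psi(sw_{n,l})\Big)=E(\cos sV_n\mid\mathbf W)\ge\tfrac78\cos1-\tfrac18>\tfrac13.$$

Take logarithms, average over $s\in[0,1/R]$, and use $1-z^{-1}\sin z\ge\min(1,z^2)/7$. This gives $\Psi_n(\nu)\le7R^2\log3<8R^2$ on that event. By Markov's inequality,

$$P\big(\Psi_n(\nu)>8R^2\big)\le8P(|V_n|>R),$$

and hence $\Psi_n(\nu)=O_P(1)$.

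Now suppose that the assertion fails for a general sequence. Each $\Psi_n(\nu_n)$ is finite, so there are $c>0$ and $n_1<n_2<\cdots$ with $P(\Psi_{n_j}(\nu_{n_j})>4^j)\ge c$. The measure $\nu=\sum_{j\ge1}2^{-j}\nu_{n_j}$ then satisfies $\int|y|^q\nu(dy)\le1$ and $P(\Psi_{n_j}(\nu)>2^j)\ge c$. This contradicts the first part. □

**Lemma 4** *Assume the hypothesis of Lemma 3.*

*(i) If $q=1$, then $\sum_l|w_{n,l}|=O_P(\log n)$. More generally, $\sum_l|w_{n,l}|=O_P(\log D_n)$ whenever $D_n\to\infty$ and $\max_l|w_{n,l}|=O_P(D_n/n)$.*

*(ii) If $1<q<2$, then $\sum_l\min(|w_{n,l}|,b_nw_{n,l}^2)=O_P(b_n^{q-1})$ for every sequence $b_n>0$.*

*Proof* (i) Normal errors show that $\sum_lw_{n,l}^2=O_P(1)$, so $D_n=n$ is always allowed. For large $n$, take

$$\nu_n(dy)=\frac{\mathbf 1\{n/D_n^2<|y|<2n\}}{2\log(2D_n^2)}\,\frac{dy}{y^2},$$

which satisfies $\int|y|\,\nu_n(dy)=1$. If $1/n\le|w|\le D_n^2/n$, integration over $1\le|wy|\le2$ gives

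$$\int\min(1,w^2y^2)\,\nu_n(dy)\ge\frac{|w|}{2\log(2D_n^2)}.$$

With probability tending to one, no $|w_{n,l}|$ exceeds $D_n^2/n$. Those below $1/n$ add up to at most 1. On this event, $\sum_l|w_{n,l}|\le1+2\log(2D_n^2)\Psi_n(\nu_n)$, and Lemma 3 applies.

(ii) Apply Lemma 3 to $\nu_n(dy)=\frac{q-1}2b_n^{1-q}\mathbf 1\{|y|<b_n\}\,y^{-2}dy$. Integration over $|y|<\min(b_n,1/|w|)$ gives

$$\int\min(1,w^2y^2)\,\nu_n(dy)\ge(q-1)b_n^{1-q}\min(|w|,b_nw^2).\qquad\square$$

Let $f_W=f_X*f_\delta$. For a bounded Borel function $g$, define

$$Ag(v)=E\big(g(X)\mid W=v\big)=\frac{(gf_X)*f_\delta(v)}{f_W(v)}.$$

The norms $\|Ag\|_\infty$ and $\|Ag\|_2$ are taken with respect to the law of $W$.

**Theorem 3** *Let a linear estimator be $q$-consistent and have rate $r_n$. Let $g_n\in C^\beta(\mathbb R^d)$ be uniformly bounded, with $g_n(x)=1$. Suppose that either*

*(i) $q=1$ and $\|Ag_n\|_\infty\log n\to0$, or*

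*(ii) $1<q<2$ and $b_n^{q-1}\|Ag_n\|_\infty+b_n^{q/2-1}n^{1/2}\|Ag_n\|_2\to0$ for some $b_n>0$.*

*Then $r_n\gtrsim1/\|g_n\|_{C^\beta}$.*

*Proof* Normal errors show that $\sum_lw_{n,l}^2=o_P(1)$. Given $\mathbf W$, the variables $g_n(X_l)$ are independent and uniformly bounded, with means $Ag_n(W_l)$. The conditional Chebyshev inequality therefore gives

$$\sum_lw_{n,l}\,g_n(X_l)=\sum_lw_{n,l}\,Ag_n(W_l)+o_P(1). \tag{10}$$

In case (i), the right-hand side is $o_P(1)$ by Lemma 4(i). In case (ii), the sum on the right is bounded in absolute value by

$$\|Ag_n\|_\infty\sum_{|w_{n,l}|>1/b_n}|w_{n,l}|+\Big(\sum_{|w_{n,l}|\le1/b_n}w_{n,l}^2\Big)^{1/2}\Big(\sum_lAg_n(W_l)^2\Big)^{1/2}.$$

By Lemma 4(ii) and Markov's inequality, these three sums are $O_P(b_n^{q-1})$, $O_P(b_n^{q-2})$ and $O_P(n\|Ag_n\|_2^2)$. Thus (10) is again $o_P(1)$.

Put $c_n=1/\|g_n\|_{C^\beta}$. Generate data for the regression functions $c_ng_n$ and $0$ from the same $X_l,\delta_l,\varepsilon_l$. Both functions lie in $\Sigma(\beta)$, so both estimation errors are $O_P(r_n)$. By linearity, their difference is

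$$c_n\Big(\sum_lw_{n,l}\,g_n(X_l)-1\Big)=-c_n\big(1+o_P(1)\big).$$

Hence $c_n=O(r_n)$. □

## 4 Sharp rates of convergence

In this section we show that Theorems 2 and 3 match under the following conditions.

**(N)** The coordinates of $\delta$ are independent. The $s$th coordinate is a sum of $\alpha_s\ge1$ independent variables, each of which is either uniform on an interval or a nonzero real multiple of a standard exponential variable. We put $\alpha=\alpha_1+\dots+\alpha_d$.

**(D)** The density $f_X$ is of class $C^\beta$ near $x$, and $f_X(x)>0$. If the noise has a uniform summand, then $\Omega$ is a cube.

A Laplace coordinate has $\alpha_s=2$. Uniform summands make the noise Fourier-oscillating, and the support condition is then the one in Theorem 1.

Part (a) of the next lemma uses a known inversion by finitely many translates; see Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021).

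**Lemma 5** *Assume (N) and (D).*

*(a) Let $K\in C_c^\infty(\mathbb R^d)$ and $\int K=1$. There is an admissible family $\{L_h\}_{0<h\le1}$, not depending on $f_X$, with $K_h(u)=h^{-d}K((u-x)/h)$ on $\Omega$ and*

$$B(h)\lesssim h^{-\alpha-d},\qquad S(h)\lesssim h^d.$$

*(b) For small $h$, there are uniformly bounded functions $g_h$ with $g_h(x)=1$ and*

$$\|g_h\|_{C^\beta}\lesssim h^{-\beta},\qquad\|Ag_h\|_\infty\lesssim h^\alpha,\qquad\|Ag_h\|_2\lesssim h^{\alpha+d/2}.$$

*They also satisfy*

$$|g_h(u)f_X(u)-f_X(x)|\lesssim\min(1,|u-x|/h). \tag{11}$$

*Proof* Write $\tau_z\phi=\phi(\cdot+z)$, and let $e_s$ be the $s$th unit vector. Let $\phi\in C_c^\infty(\mathbb R^d)$ and let $U$ be a summand of the $s$th coordinate. If $U$ is $c$ times a standard exponential variable, then

$$E\big[(\phi-c\,\partial_s\phi)(u+Ue_s)\big]=\phi(u).$$

If $U$ is uniform on $[a,a+\ell]$, then

$$E\big[\ell\,\partial_s\phi(u+Ue_s)\big]=\tau_{ae_s}(\tau_{\ell e_s}-1)\phi(u).$$

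Let $Q$ be the product of the $\alpha$ first-order operators $1-c\,\partial_s$ and $\ell\,\partial_s$. Derivatives, translations and convolutions commute, so

$$E\big[Q\phi(u+\delta)\big]=\Big(\prod\tau_{ae_s}(\tau_{\ell e_s}-1)\Big)\phi(u)=\sum_{z\in F}c_z\phi(u+z). \tag{12}$$

The product runs over the uniform summands, and $F$ is a finite subset of the support of $\delta$.

(a) Put $\phi_h=h^{-d}K((\cdot-x)/h)$ and

$$L_h=Q\prod\Big(-\tau_{-ae_s}\sum_{j=0}^{J-1}\tau_{j\ell e_s}\Big)\phi_h.$$

By (12), $EL_h(u+\delta)=\big(\prod(1-\tau_{J\ell e_s})\big)\phi_h(u)$. Apart from $\phi_h$ itself, each term of the expanded product is a translate by a vector of length at least $J\min\ell$. For a fixed large $J$, these terms vanish on $\Omega$ for all $h\le1$.

The function $L_h$ is a fixed finite combination of translates of derivatives of $\phi_h$ of order at most $\alpha$. Thus $B(h)\lesssim h^{-\alpha-d}$, and the support of $L_h$ has Lebesgue measure $O(h^d)$. Since $f_\delta$ is bounded, $S(h)\lesssim h^d$.

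(b) Let $\tilde Q$ be $Q$ with each $\partial_s$ replaced by $-\partial_s$. Reflecting (12) gives

$$(\tilde Q\phi)*f_\delta(v)=\sum_{z\in F}c_z\phi(v-z).$$

The only term of order $\alpha$ in $\tilde Q$ is $c_*\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d}$, with $c_*\ne0$. Choose $G\in C_c^\infty(\mathbb R^d)$ equal to $c_*^{-1}f_X(x)\prod_sy_s^{\alpha_s}/\alpha_s!$ near the origin, and put

$$H_h=\tilde Q\big[h^\alpha G((\cdot-x)/h)\big].$$

Then $H_h(x)=f_X(x)$, the support of $H_h$ is within distance $O(h)$ of $x$, and its derivatives of order $j\ge0$ are $O(h^{-j})$. Set $g_h=H_h/f_X$ on this support and $g_h=0$ elsewhere. As $1/f_X$ is $C^\beta$ near $x$, we obtain uniform boundedness, the Hölder bound and (11). Moreover,

$$(g_hf_X)*f_\delta(v)=h^\alpha\sum_{z\in F}c_zG\Big(\frac{v-x-z}h\Big). \tag{13}$$

Choose $r,c_0>0$ such that $f_X(u)\ge c_0$ for $|u-x|\le2r$. If $z\in F$ and $|v-x-z|\le r$, then

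$$f_W(v)=Ef_X(v-\delta)\ge c_0P(|\delta-z|<r)>0.$$

So $f_W$ is bounded below on the support of (13), uniformly for small $h$. Both bounds for $Ag_h$ follow. □

We come to the main result of the paper.

**Theorem 4** *Assume (N) and (D), and let $1\le q<2$. Put*

$$\rho_n=(\log n)^{-\beta/\alpha}\quad\text{if }q=1,\qquad\rho_n=n^{-\beta/(q'\alpha+d)}\quad\text{if }q>1.$$

*(i) If a $q$-consistent linear estimator has rate $r_n$, then $r_n\gtrsim\rho_n$.*

*(ii) There is a linear estimator, not depending on $f_X$, which has rate $\max\{\rho_n,\ n^{-\beta/(2\beta+2\alpha+d)}\}$. It converges almost surely to $m(x)$ in every model (1) with the given noise and $\Omega$ for which $E|Y|^q<\infty$ and $x$ is regular.*

*Proof* (i) Put $t_n=\rho_n^{1/\beta}$ and let $\zeta_n\to0$ be any positive sequence. We apply Theorem 3 to the functions $g_h$ of Lemma 5(b), with $h=\zeta_nt_n$.

If $q=1$, then $\|Ag_h\|_\infty\log n\lesssim\zeta_n^\alpha$. If $q>1$, take $b_n=(nt_n^d)^{1/q}$. Since $nt_n^d=t_n^{-q'\alpha}$, we have

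$$b_n^{q/2-1}n^{1/2}t_n^{d/2}=b_n^{q-1}=t_n^{-\alpha}.$$

Both terms in condition (ii) of Theorem 3 are therefore $O(\zeta_n^\alpha)$.

In either case, $r_n\gtrsim\zeta_n^\beta\rho_n$ for every positive null sequence $\zeta_n$. If $r_n/\rho_n\to0$ along a subsequence, taking $\zeta_n^\beta=(r_n/\rho_n)^{1/2}$ along it gives a contradiction.

(ii) Use Lemma 5(a) with a kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. For errors of finite variance, Taylor's formula and conditioning on $(X,Y)$ give

$$\big|E[YL_h(W)]-p(x)\big|\lesssim h^\beta,\qquad E[Y^2L_h(W)^2]\le B(h)^2S(h)EY^2\lesssim h^{-2\alpha-d}. \tag{14}$$

These bounds hold for small $h$, uniformly over $m\in\Sigma(\beta)$. They also hold with $1$ and $f_X$ in place of $Y$ and $p$. Because $f_X(x)>0$, a common rate for numerator and denominator is a rate for their ratio.

For $q=1$, use (6) with $\eta_k=2^{-k/\alpha}$. Then (9) holds, which gives strong consistency. By (14), the bias is $O(\eta_k^\beta)=O(\rho_n)$ and the variance is $O(2^{-2^k}\eta_k^{-2\alpha-d})=o(\rho_n^2)$.

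For $q>1$, put

$$\gamma=1/\max\{q'\alpha+d,\ 2\beta+2\alpha+d\}$$

and use (4) with $h_n=2^{-i\gamma}$ for $n\in I_i$. Condition (8) holds with $\theta=\gamma d$, because $\gamma(\alpha+d)\le1-(1-\gamma d)/q$ is equivalent to $\gamma(q'\alpha+d)\le1$. By (14), the bias and the standard deviation are both $O(n^{-\gamma\beta})$. □

**Remark 2** For $q>1$, the inequality $q'\alpha\le2\alpha+2\beta$ is equivalent to $q\ge q^*$. So the two parts of Theorem 4 match for $1\le q\le q^*$. A $q$-consistent linear estimator with the classical rate exists exactly when $q\ge q^*$.

For instance, take Laplace noise with $d=1$ and $\beta=2$. The classical rate $n^{-2/9}$ can be kept down to $q=4/3$. At $q=1$, the best rate is $1/\log n$.

The next theorem shows why the unequal weights in (6) are needed. With equal weights, it does not help to let the bandwidth decrease slowly.

**Theorem 5** *Assume (N) and (D). Let $\{L_h\}$ be any admissible family with $B(h)\lesssim h^{-N}$ for some $N>0$. Let $h_n\to0$ be any sequence with $B(h_n)=o(n^{1/2})$. Then there is a symmetric error law with $E|\varepsilon|<\infty$ such that, for $m=0$, the estimator (4) is not bounded in probability.*

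*Proof* The variance of $f_{X,n}(x)$ is at most $B(h_n)^2/n$, so $f_{X,n}(x)\to f_X(x)$ in probability by Lemma 1. The weights $w_{n,l}=L_{h_n}(W_l)/(nf_{X,n}(x))$ therefore satisfy

$$\max_l|w_{n,l}|=O_P(h_n^{-N}/n),\qquad\sum_lw_{n,l}^2=o_P(1).$$

In particular, (10) holds for every uniformly bounded sequence of functions.

Suppose that the assertion is false. Lemma 4(i) then gives $\sum_l|w_{n,l}|=O_P(\log(1/h_n))$. Let $g$ be the function of Lemma 5(b) with $h=h_n^{1/2}$. By (10),

$$\sum_lw_{n,l}\,g(X_l)=O_P\big(h_n^{\alpha/2}\log(1/h_n)\big)+o_P(1)=o_P(1). \tag{15}$$

On the other hand, $n^{-1}\sum_lL_{h_n}(W_l)g(X_l)$ has variance $O(B(h_n)^2/n)$ and mean $\int_\Omega K_{h_n}gf_X$. By (3), (11) and dominated convergence,

$$\int_\Omega|K_{h_n}|\,|gf_X-f_X(x)|\lesssim\int\frac{\min(1,h_n^{1/2}|y|)}{(1+|y|)^{d+1}}\,dy\to0.$$

The mean thus tends to $f_X(x)$. Hence the left-hand side of (15) tends to 1 in probability, a contradiction. □

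**Remark 3** Theorem 5 applies to the kernel and Meyer estimators of Theorem 1 under Laplace noise, and to the Daubechies estimator under uniform noise. By Theorem 2(i), their fourth moment can be replaced by any moment of order $q>1$ after retuning. It cannot be replaced by the first moment for any tuning with $h_n\to0$ and $B(h_n)=o(n^{1/2})$.

We end with two applications of Theorem 3 outside (N).

**Example 2** Let $X$ be standard normal and let $\delta$ be centred normal with covariance $\sigma^2I$. Then the best rate of a 1-consistent linear estimator is $(\log\log n)^{-\beta/2}$.

Indeed, given $W$, the vector $X$ is normal with covariance $\kappa I$, where $\kappa=\sigma^2/(1+\sigma^2)$. The function $g_h(u)=\cos((u_1-x_1)/h)$ therefore satisfies $\|Ag_h\|_\infty\le\exp(-\kappa/(2h^2))$. Theorem 3 with $h^2=\kappa/(4\log\log n)$ gives the lower bound.

For the upper bound, use (5) with $K^{ft}$ real, even, smooth, supported in the unit ball and equal to 1 near the origin. In (6), take $\eta_k=\sigma(k\log2)^{-1/2}$ for $k\ge1$. Then $B(\eta_k)\lesssim k^{d/2}2^{k/2}$, so (9) holds. The bias is $O(k^{-\beta/2})$ and the variance is $O(4^k2^{-2^k})$, where $k\sim\log\log n$.

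**Example 3** Let $\delta$ be any noise with $E|\delta|^{2d+2}<\infty$ and $|f_\delta^{ft}(t)|\lesssim(1+|t|)^{-\gamma}$ for some $\gamma>0$. Let $f_X$ be $C^\beta$ near $x$, with $f_X(u)\gtrsim(1+|u|)^{-d-1}$. Then every rate of a 1-consistent linear estimator satisfies $r_n\gtrsim(\log n)^{-2\beta/\gamma}$.

To see this, take a smooth $\chi$ supported near $x$ with $\chi(x)=f_X(x)$, and put

$$g_h(u)=\chi(u)\cos((u_1-x_1)/h)/f_X(u).$$

Fourier inversion and the rapid decay of $\chi^{ft}$ give $|(g_hf_X)*f_\delta(v)|\lesssim h^\gamma$. Markov's inequality for $\delta$ bounds the same quantity by a multiple of $(1+|v|)^{-2d-2}$. Since $f_W(v)\gtrsim(1+|v|)^{-d-1}$, the geometric mean of the two bounds yields $\|Ag_h\|_\infty\lesssim h^{\gamma/2}$. The proof of Theorem 4(i) for $q=1$ now applies with $\gamma/2$ in place of $\alpha$.

## 5 Concluding remarks

Theorem 2 lowers the moment condition of Guo and Liu to $E|Y|<\infty$ without leaving the class of linear estimators. Under (N) and (D), Theorem 4 gives the exact cost of doing so, and Theorem 5 shows that the usual equal weights do not reach this endpoint.

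Linearity cannot be dropped from the lower bounds. Truncating the responses, a standard device when $\delta=0$ (Algoet and Györfi 1999), avoids them. Assume (N) and (D), use the kernel from the proof of Theorem 4(ii), and put $h=n^{-1/(2\beta+2\alpha+d)}$. In (4), replace $Y_l$ by $Y_l\mathbf 1\{|Y_l|\le h^{-\beta}\}$.

The summands of $p_n(x)$, including the factor $1/n$, are then $O(h^{\alpha+\beta})$. Their total variance is at most

$$n^{-1}B(h)^2S(h)\,h^{-\beta}E|Y|\lesssim h^\beta.$$

Bernstein's inequality and Lemma 1 give strong consistency at a regular $x$ under $E|Y|<\infty$. For $m\in\Sigma(\beta)$ and errors of finite variance, truncation adds only $O(h^\beta)$ to the bias in (14), so the classical rate is kept.

Under (N) and (D), an estimator can therefore have any two of the following properties, but not all three: linearity in the responses, consistency under a finite mean, and a polynomial rate of convergence.

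Two questions are left open. Example 3 gives a logarithmic lower bound for a broad class of noises, but we have not determined the exact exponent in that generality. Also, the thresholding estimators discussed by Guo and Liu are nonlinear, so our results do not decide which moment condition they need.

## References

Algoet, P., & Györfi, L. (1999). Strong universal pointwise consistency of some regression function estimates. *Journal of Multivariate Analysis*, *71*, 125–144.

Belomestny, D., & Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Annals of Statistics*, *49*, 615–649.

Chen, X., Zhu, L.-X., & Fang, K.-T. (1996). Almost sure convergence of weighted sums. *Statistica Sinica*, *6*, 499–507.

Chichignoud, M., Hoang, V. H., Pham Ngoc, T. M., & Rivoirard, V. (2017). Adaptive wavelet multivariate regression with errors in variables. *Electronic Journal of Statistics*, *11*, 682–724.

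Comte, F., & Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statistica Sinica*, *17*, 1065–1090.

Delaigle, A., Fan, J., & Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association*, *104*, 348–359.

Delaigle, A., & Meister, A. (2011). Nonparametric function estimation under Fourier-oscillating noise. *Statistica Sinica*, *21*, 1065–1092.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, *9*, 1310–1319.

Fan, J., & Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, *21*, 1900–1925.

Guo, H., & Liu, Y. (2017). Strong consistency of wavelet estimators for errors-in-variables regression model. *Annals of the Institute of Statistical Mathematics*, *69*, 121–144.

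Jamison, B., Orey, S., & Pruitt, W. (1965). Convergence of weighted averages of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, *4*, 40–44.

Meister, A. (2009). *Deconvolution Problems in Nonparametric Statistics*. Berlin: Springer.

Stein, E., & Shakarchi, R. (2005). *Real Analysis: Measure Theory, Integration, and Hilbert Spaces*. Princeton: Princeton University Press.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, *5*, 595–620.

Ulbricht, R. (1981). Weighted sums of independent identically distributed random variables. *Annals of Probability*, *9*, 693–698.

Walk, H. (2001). Strong universal pointwise consistency of recursive regression estimates. *Annals of the Institute of Statistical Mathematics*, *53*, 691–707.
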